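# Efficient Estimation of Latent Blocks in Panel Data: An Information Bound and an Entropy Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a linear panel model whose $NT$ cells are divided by an unknown partition into a bounded number of blocks, each with its own slope and its own unknown error law. The errors are independent with laws in a tight family, the blocks have positive shares and separated slopes, and the regressors are bounded with an absolutely continuous limit distribution. We construct an estimator that selects the number of blocks consistently and estimates the slopes at rate $\sqrt{NT}$, with a normal approximation, uniformly over all such partitions. For smooth error densities with square-integrable likelihood ratios, we find the exact local asymptotic minimax covariance when $O(\sqrt{NT})$ memberships may be perturbed. With two or more blocks and normal or Cauchy errors of common scale, it is strictly larger than the oracle covariance. Our main result is that a class of partitions admits, for every tight error family, an estimator attaining this bound locally uniformly if and only if the class has $\exp\{o(NT)\}$ members.

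**Keywords:** heterogeneous panel data; block structure; incidental parameters; semiparametric efficiency; oracle property

**MSC:** 62G20; 62J05; 62H30

## 1. Introduction

Regression coefficients in a panel often differ across individuals and change over time. Latent block models assume that the coefficients take only a few values, attached to unknown sets of individual–period cells. The basic question is how accurately these values can be estimated when the blocks are not observed.

The usual answer is an oracle property: an estimator behaves as if the blocks were known. Bonhomme and Manresa [1] and Su et al. [2] obtain this for fixed memberships. Okui and Wang [3] allow group-specific breaks, and Lumsdaine et al. [4] allow memberships to change at a break. Dzemski and Okui [5] show that the oracle limit can survive some misclassification in a long panel with group-specific intercepts. Wang et al. [6] and Cui and Li [7] consider general partitions of the cells. Cui and Li use robust losses and concave fused penalties, and state that the oracle estimator is a local minimizer with probability tending to one.

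Two difficulties remain. First, in a general partition each membership affects a single observation, so memberships cannot be recovered when the error densities overlap. The existence of a good local minimizer does not tell us how to select it. Second, results for a restricted class of partitions assume that the restriction holds exactly, although deviations in order $\sqrt{NT}$ cells cannot be reliably detected.

Work on mixtures addresses part of the first difficulty. Hunter and Young [8] and Ma et al. [9] study mixtures of regressions with unspecified errors and constant proportions. Kitamura and Laage [10] use Fourier and Laplace transforms to prove identification, including a case with unrestricted covariate-dependent proportions. These papers have independent random labels. They do not ask how much information the structure of a deterministic partition can restore.

This paper proves three results, under the assumptions of Section 2.4.

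1. Root-$NT$ inference on the slopes requires no restriction on the shape of the blocks and no moment condition on the errors (Theorem 1).
2. For regular error densities, there is an explicit information bound for estimators that tolerate $O(\sqrt{NT})$ changes of membership (Theorem 2). It can be strictly worse than the oracle bound even for two rectangular blocks with known normal errors (Corollary 1).
3. The bound is attainable throughout a class $\mathcal C_n$ of partitions, for every tight error family, exactly when $\log|\mathcal C_n|=o(NT)$ (Theorem 3 and Corollary 2). The class is otherwise arbitrary, and the efficient estimator remains valid when the class is wrong.

Several ingredients are established ideas. Eliminating labels by projection is the functional differencing of Bonhomme [11], applied here with unknown error laws. Efficiency through many Fourier moments and many instruments goes back to Feuerverger and McDunnough [12] and Chamberlain [13]. Mixture models were used to study fixed incidental parameters by Bickel and Klaassen [14]. The additional steps are a rank lemma that holds for every dependence between labels and regressors, and an erasure argument that turns positive entropy into an obstruction to efficiency.

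## 2. Materials and Methods

### 2.1. Model Setting

Let $n=NT\to\infty$, with no condition on the relative sizes of $N$ and $T$. Index the cells by $j=(i,t)$. The model is

$$y_j=x_j^\top\beta_{g_j}+u_j,\qquad u_j\sim F_{g_j}\ \text{independently}. \tag{1}$$

The regressors $x_j\in\mathbb R^p$ and labels $g_j\in\{1,\dots,L\}$ are nonrandom. The number $L$, the labeling $g$, the slopes $\beta=(\beta_1^\top,\dots,\beta_L^\top)^\top$ and the laws $F=(F_1,\dots,F_L)$ are unknown. Intercepts are absorbed in the $F_l$, whose characteristic functions are denoted by $\varphi_l$. In the model of [7], the $F_l$ are translates of one law.

Fix $\kappa\in(0,1/2]$ and put $\bar L=\lfloor1/\kappa\rfloor$. A *working class* $\mathcal C_n$ is a nonempty set of labelings, closed under permutation of the labels used, in which every block has at least $2\kappa n$ cells. It lists the structures that the analyst considers plausible and need not contain $g$. We write $d_H$ for Hamming distance.

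### 2.2. Proposed Estimator

A *specification* $\mathfrak d=(\Omega,R)$ consists of a finite nonempty set $\Omega$ of positive rationals and an integer $R\ge1$. Identify $\mathbb C^\Omega$ with $\mathbb R^{2|\Omega|}$, and put $\zeta(y)=(e^{\mathrm i\omega y})_{\omega\in\Omega}$.

For $\theta=(\beta,m_1,\dots,m_L)$ with $m_l\in\mathbb C^\Omega$, let $M(x;\theta)$ be the real matrix with columns

$$M_l=\big(e^{\mathrm i\omega x^\top\beta_l}m_l(\omega)\big)_{\omega\in\Omega}.$$

Set

$$D=\det(M^\top M),\qquad A=DI-M\operatorname{adj}(M^\top M)M^\top .$$

Then $AM=0$. Where $D>0$, the matrix $A/D$ is the projection onto the orthogonal complement of the columns of $M$.

Let $w\in\{1,\dots,\bar L\}$ be a guess of a cell's label. Let $z(x,w)$ list all products of a monomial in $x$ of degree at most $R$ with an indicator of a value of $w$. The moment function is

$$h(x,w,y;\theta)=\Big(z(x,w)\otimes A(x;\theta)\zeta(y),\ \ (|m_l|^2-1)_{l\le L}\Big). \tag{2}$$

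The true value of $m_l$ is $\rho_l^{-1}\int\zeta\,dF_l$, provided $\rho_l=|\int\zeta\,dF_l|>0$. Since $\mathbb E\zeta(y_j)=\rho_{g_j}M_{g_j}(x_j;\theta)$, the true $\theta$ satisfies

$$\mathbb E\,h(x_j,w,y_j;\theta)=0\quad\text{for every cell, every true label and every guess }w. \tag{3}$$

Thus the guesses can affect the variance but cannot create bias.

Given a Jacobian $G$ of full column rank and a covariance matrix $S$, define

$$W=(S+I/R)^{-1},\quad B=(G^\top WG)^{-1}G^\top W,\quad V=\text{the }\beta\text{-block of }BSB^\top. \tag{4}$$

### 2.3. Proposed Algorithm

A *configuration* $Q=(L,\beta,F,\nu)$ includes finite measures $\nu_1,\dots,\nu_L$ on the space of $(x,w)$, with combined mass one. It generates $(l,x,w)$ from $\nu$ and then $y$ from (1). The characteristic function of $(x,y)$ is

$$\Phi_Q(\xi,\omega)=\sum_l\varphi_l(\omega)\int e^{\mathrm i(\xi+\omega\beta_l)^\top x}\,d\nu_l .$$

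Let $\|\cdot\|_*$ be the $L^2$ norm under the standard normal distribution of the frequency variables.

Choose an integer $K$ and a fraction $\tau=\tau_n\to0$ with $n\tau\to\infty$. Assign the cells independently to $\mathcal I_1,\mathcal I_2,\mathcal I_3$ with probabilities $\tau,\tau,1-2\tau$.

**Step 1.** Put $\hat\Phi=(n\tau)^{-1}\sum_{j\in\mathcal I_1}e^{\mathrm i(\xi^\top x_j+\omega y_j)}$. Let $\hat L\le\bar L$ be the smallest number of components of a configuration with all $|\beta_l|\le1/\kappa$ and $\|\Phi_Q-\hat\Phi\|_*<(n\tau)^{-1/4}$. Take the first such configuration in a fixed countable dense set, and denote its slopes and laws by $\tilde\beta,\tilde F$.

**Step 2.** Choose $(w_j)$, among the members of $\mathcal C_n$ with labels at most $\hat L$, to minimize

$$\sum_{j\in\mathcal I_1}\big\|e^{\mathrm i\omega y_j}-e^{\mathrm i\omega x_j^\top\tilde\beta_{w_j}}\tilde\varphi_{w_j}(\omega)\big\|_*^2 .$$

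If there is no such member, put $w_j\equiv1$.

**Step 3.** Consider all specifications with $R\le K$ and $\Omega\subset\{a/b:1\le a,b\le K\}$. For each, compute $\tilde\theta$ and $\tilde\rho_l$ from Step 1. Let $\tilde G$ and $\tilde S$ be the averages of $\partial_\theta h$ and $hh^\top$ over $\mathcal I_2$ at $\tilde\theta$. Call the specification *admissible* if $\min_l\tilde\rho_l\ge1/K$ and $\tilde G^\top\tilde G\succeq K^{-2}I$. Select an admissible specification minimizing $\operatorname{tr}V$ in (4), and denote its matrices by $\tilde B$ and $\hat V$.

**Step 4.** Let $\bar h$ be the average of $h$ over $\mathcal I_3$. Starting from $\tilde\theta$, apply $\theta\mapsto\theta-\tilde B\bar h(\theta)$ a total of $\lceil\log_2n\rceil$ times. The slope part of the result is $\hat\beta$.

If a step is undefined, the output is arbitrary. Estimated slopes are compared with the true slopes in the closest ordering.

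### 2.4. Asymptotic Properties

We use the following assumptions.

**(A1).** The $x_j$ lie in a compact set $\mathcal X$. Their empirical distribution $\mu_n$ converges weakly to an absolutely continuous law $\mu$.

**(A2).** Every block has at least $\kappa n$ cells, $|\beta_l|\le1/\kappa$, and $|\beta_l-\beta_k|\ge\kappa$ for $k\ne l$. Each $F_l$ is within total variation distance $n^{-1/4}$ of a member of a fixed tight family $\mathcal F$.

Let $\mathcal P_n$ be the set of models $(L,g,\beta,F)$ satisfying (A2).

**Remark 1.** *The labels may depend arbitrarily on the regressors. Distinct slopes are needed, because two randomly assigned blocks with a common slope look like one block with a mixed error law. The margin $n^{-1/4}$ only serves to include local alternatives.*

**Theorem 1.** *Assume (A1) and (A2), and let $\mathcal C_n$ be any working class. There are $K_0=K_0(\mu,\kappa,\mathcal F)$ and a sequence $\bar K_n\to\infty$, not depending on the true model, such that the following hold uniformly over $\mathcal P_n$ whenever $K_0\le K\le\bar K_n$.*

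*(i) $\mathbb P(\hat L=L)\to1$ and $\hat V=O_p(1)$.*

*(ii) Given the split and the data in $\mathcal I_1\cup\mathcal I_2$, the bounded Lipschitz distance between the law of $\sqrt n(\hat\beta-\beta)$ and $N(0,\hat V)$ tends to zero in probability.*

*(iii) If the Fisher information for location is bounded on $\mathcal F$, then $\sqrt n\,\hat V^{-1/2}(\hat\beta-\beta)\Rightarrow N(0,I)$.*

The efficiency results need one more assumption.

**(A3).** Each $F_l$ has a positive, absolutely continuous density $f_l$ with $s_l=-f_l'/f_l\in L^2(F_l)$. For all $k,l$, the map $\delta\mapsto f_k(\cdot+\delta)/f_l$ is continuous from $\mathbb R$ to $L^2(F_l)$.

A *base point* consists of fixed $(L,\beta,F)$ and a sequence of labelings $g$, possibly along a subsequence of sample sizes, such that:

- (A3) holds and every $F_l\in\mathcal F$;
- the inequalities in (A2) hold with $2\kappa$ in place of $\kappa$;
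- $n^{-1}\sum_{j:g_j=l}\delta_{x_j}$ converges weakly to a measure $\nu_l$ for each $l$.

Its neighborhood $\mathcal U_n(C)$ consists of the models $(L,g',\beta',F')$ with

$$d_H(g',g)\le C\sqrt n,\qquad|\beta'-\beta|\le C/\sqrt n,\qquad\max_l\|F_l'-F_l\|_{TV}\le C/\sqrt n .$$

**Remark 2.** *Assumption (A3) holds for translates of a normal, logistic, Laplace, Student or finite normal mixture law. The labeling $g'$ need not belong to $\mathcal C_n$. Appendix A.3 shows that random relabelings of order $\sqrt n$ cells are contiguous to the base model, so no test can exclude them reliably.*

At a base point, define elements of $L^2(F_l)$ by

$$r_{lk}(x)=f_k\big(\cdot+x^\top(\beta_l-\beta_k)\big)/f_l .$$

Let $\Pi_{l,x}$ project onto the span of $r_{l1}(x),\dots,r_{lL}(x)$, and put $\Pi_{l,x}^\perp=I-\Pi_{l,x}$. Define $\mathcal J_l$ and $V^*$ by

$$v^\top\mathcal J_lv=\min_{a\in L^2(F_l)}\int\big\|\Pi^\perp_{l,x}(v^\top x\,s_l-a)\big\|_{L^2(F_l)}^2\,d\nu_l(x),\qquad V^*=\operatorname{diag}(\mathcal J_l^{-1}). \tag{5}$$

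Lemma A5 shows that $\mathcal J_l$ is well defined and positive definite. The function $a$ accounts for the unknown error law, and the projection accounts for uncertain memberships.

**Theorem 2.** *Assume (A1) and fix a base point. Let $\mathcal L\ge0$ be bounded, continuous, symmetric and quasiconvex. Every estimator $\check\beta$, even one that knows the base point, satisfies*

$$\lim_{C\to\infty}\liminf_{n\to\infty}\ \sup_{\mathcal U_n(C)}\mathbb E\,\mathcal L\big(\sqrt n(\check\beta-\beta')\big)\ \ge\ \mathbb E\,\mathcal L\big(N(0,V^*)\big).$$

**Corollary 1.** *In Theorem 2, suppose $L\ge2$ and $F_l$ is the law of $\alpha_l+\sigma\epsilon$, where $\epsilon$ is standard normal or standard Cauchy. Let $I_f$ be the Fisher information of $F_l$, let $\bar x_l$ be the mean of the normalized $\nu_l$, and put*

$$\delta_l(x)=\min_{k\ne l}|\alpha_k-\alpha_l+x^\top(\beta_k-\beta_l)|/\sigma .$$

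*Then*

$$\mathcal J_l\preceq\mathcal J_l^\dagger:=I_f\int(x-\bar x_l)(x-\bar x_l)^\top\,\mathrm{eff}\big(\delta_l(x)\big)\,d\nu_l,$$

*where*

$$\mathrm{eff}(\delta)=1-\frac{\delta^2}{e^{\delta^2}-1}\ \ \text{(normal)},\qquad \mathrm{eff}(\delta)=1-\frac{16}{(4+\delta^2)^2}\ \ \text{(Cauchy)}.$$

*The oracle information is the same integral with $\mathrm{eff}\equiv1$, and is strictly larger. If the error law is known up to the intercepts, the bound of Theorem 2 still holds with $\operatorname{diag}((\mathcal J_l^\dagger)^{-1})$ in place of $V^*$.*

Call $\check\beta$ *efficient at a base point* if $\sqrt n(\check\beta-\beta')\Rightarrow N(0,V^*)$ along every sequence in $\mathcal U_n(C)$, for every $C$. Such an estimator attains the bound of Theorem 2. The main result determines when one estimator can be efficient throughout a class.

**Theorem 3.** *Assume (A1).*

*(i) Suppose $\log|\mathcal C_n|=o(n)$. Choose $\tau_n$ so that also $\log|\mathcal C_n|=o(n\tau_n)$, and let $K\to\infty$ with $K\le\bar K_n$. At every base point with $d_H(g,\mathcal C_n)=o(n)$, the estimator $\hat\beta$ is efficient and $\hat V\to V^*$ in probability.*

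*(ii) Suppose that, for some $c>0$ and infinitely many $n$, the class $\mathcal C_n$ contains at least $e^{cn}$ labelings with $L$ blocks. Let $(\beta,F)$ satisfy the conditions for a base point, and suppose*

$$(1-\lambda)\log L<c,\qquad\text{where }\lambda=\min_{x\in\mathcal X}\int\min_lf_l(y-x^\top\beta_l)\,dy. \tag{6}$$

*Then no estimator, randomized or not, is efficient at all base points with these parameters and $g\in\mathcal C_n$.*

If $\log|\mathcal C_n|\neq o(n)$, the counting hypothesis in (ii) holds for some $c$ and $L$. For fixed slopes and normal errors of common variance, $\lambda\to1$ as the variance grows. This gives the following criterion.

**Corollary 2.** *Under (A1), the following are equivalent: (a) $\log|\mathcal C_n|=o(NT)$; (b) for every tight family $\mathcal F$, some estimator is efficient at all base points with $g\in\mathcal C_n$.*

## 3. Examples

In each example, the class contains only labelings whose blocks have at least $2\kappa n$ cells.

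**Example 1.** *Individuals form $q$ groups, and each group follows an arbitrary path of labels. This includes group-specific breaks as in [3]. Then $\log|\mathcal C_n|\le N\log q+qT\log\bar L$. The criterion holds if $q=o(N)$ and $\log q=o(T)$.*

**Example 2.** *Individuals regroup freely at $k$ unknown common dates, extending the structure in [4]. Then $\log|\mathcal C_n|\le\log\binom{T-1}{k}+(k+1)N\log\bar L$. If $N\ge2$ and $\kappa\le1/6$, balanced splits give $|\mathcal C_n|\ge\binom{N}{\lfloor N/2\rfloor}^{k+1}$. The criterion then holds if and only if $k+1=o(T)$, however large $N$ is.*

**Example 3.** *Each individual switches at its own dates, with at most $s$ switches in the whole panel. Then $|\mathcal C_n|\le\bar L^{N+s}\sum_{k\le s}\binom nk$. The criterion holds if $N+s=o(NT)$, so the average time between switches may diverge arbitrarily slowly.*

A finite union of classes satisfying the criterion also satisfies it. The analyst therefore need not choose among these structures.

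## 4. Discussion

The results separate validity from efficiency. Under (A1) and (A2), root-$NT$ estimation needs no structure in the partition. Under (A3), any structure of subexponential size restores all the information that survives undetectable changes of membership. Exact recovery is needed for neither conclusion. This does not contradict oracle theorems for classes that are assumed to hold exactly.

There are several limitations. We make no claim about the computational cost of Steps 1–3, and $K_0$ and $\bar K_n$ are not explicit. Dependent errors, discrete regressors and a growing number of blocks are not covered. The exact bound concerns slopes with block-specific unknown error laws; for a common error law, Corollary 1 gives only a lower bound. Finally, Theorem 3(ii) does not exclude efficiency on an exponentially large class at parameters that violate (6).

## Appendix A

### Appendix A.1. Auxiliary Lemmas

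The first lemma uses the classical leading-exponent argument for exponential polynomials.

**Lemma A1.** *Let $\beta_1,\dots,\beta_q$ be distinct and let $\Omega\subset\mathbb R$ be any set. For $k\le q$, $a\le r$ and $\omega\in\Omega$, let $P_{ka}(\omega,x)$ be a complex polynomial in $x$. There is $\Omega_0\subset\Omega$ with $|\Omega_0|\le r^2\binom q2$ such that the following holds for Lebesgue almost every $x$. If $c\in\mathbb C^{qr}$ satisfies*

$$\sum_ke^{\mathrm i\omega x^\top\beta_k}\sum_ac_{ka}P_{ka}(\omega,x)=0\qquad(\omega\in\Omega), \tag{7}$$

*then every inner sum vanishes for all $\omega\in\Omega\setminus\Omega_0$.*

**Proof.** Consider the ring of finite sums $\sum_\gamma P_\gamma(x)e^{\mathrm i\gamma^\top x}$ with $\gamma\in\mathbb R^p$ and polynomial $P_\gamma$. Such representations are unique. Define the degree of a nonzero element as its lexicographically largest $\gamma$. Degrees add under multiplication, so the degree extends to the fraction field $\mathbb K$. Nonzero rational functions of $x$ have degree zero. In a vanishing sum of nonzero elements, the largest degree occurs at least twice.

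Let $c\in\mathbb K^{qr}$ solve (7) over $\mathbb K$, with inner sums $t_k(\omega)$. For fixed $k$, these lie in a space of dimension at most $r$ over the rational functions $\mathbb C(x)$. Elements of distinct degrees are linearly independent over $\mathbb C(x)$. Hence the degrees of the nonzero $t_k(\omega)$ belong to a set $D_k$ of size at most $r$.

Let $\Omega(c)$ be the set of $\omega$ for which some $t_k(\omega)\ne0$. For such $\omega$, two terms of (7) have equal degree, so $\omega(\beta_k-\beta_l)\in D_l-D_k$ for some $k<l$. Thus $|\Omega(c)|\le r^2\binom q2$.

Choose a nonzero minor of maximal order of the system (7). Cramer's rule gives a basis $c^1,\dots,c^m$ of its solutions over $\mathbb K$, with entries in the ring. Wherever the minor is nonzero, the vectors $c^1(x),\dots,c^m(x)$ span the solutions of the numerical system. The minor is real analytic, so this holds almost everywhere.

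Put $\Omega_0=\bigcup_i\Omega(c^i)$. This set is finite, and a generic complex linear combination $c$ of the basis has $\Omega(c)=\Omega_0$. The bound on its size follows. ∎

When $\Omega=\mathbb R$ and the $P_{ka}$ are continuous in $\omega$, the inner sums vanish for all $\omega$.

Give configurations the topology of convergence of slopes and weak convergence of measures. Let $\mathcal Q$ consist of those whose slopes satisfy (A2), whose laws lie in the weak closure of $\mathcal F$, and whose $\nu_l$ have mass at least $\kappa$ and $x$-marginals summing to $\mu$. The set $\mathcal Q$ is compact. For $Q\in\mathcal Q$, let $\pi_l$ be the $\mu$-density of the $x$-marginal of $\nu_l$.

**Lemma A2.** *Let $Q\in\mathcal Q$ have $L$ components. Let $Q_n'$ have at most $L$ components, with slopes bounded by $1/\kappa$, and suppose $\|\Phi_{Q_n'}-\Phi_Q\|_*\to0$. Then $Q_n'$ eventually has $L$ components. After relabeling, its slopes and error laws converge to those of $Q$.*

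**Proof.** It suffices to argue along subsequences. We may assume that the characteristic functions converge almost everywhere. The usual truncation inequality then gives tightness, so the laws of $(x,y)$ converge weakly.

We may also assume that the slopes and the measures $\nu'_k$ converge. If a component has positive limiting mass, tightness of $y$ implies tightness of its error laws. Pass to their limits and discard the other components. The resulting configuration has the same law of $(x,y)$ as $Q$. Hence, for $\mu$-almost every $x$ and all $\omega$,

$$\sum_l\pi_l(x)\varphi_l(\omega)e^{\mathrm i\omega x^\top\beta_l}=\sum_k\pi_k'(x)\varphi_k'(\omega)e^{\mathrm i\omega x^\top\beta_k'}.$$

Group equal slopes and apply Lemma A1. This gives $\pi_l(x)\varphi_l=\sum_{k:\beta'_k=\beta_l}\pi'_k(x)\varphi'_k$. Every $\beta_l$ therefore occurs among the at most $L$ slopes $\beta_k'$, and so occurs exactly once. Evaluating at $\omega=0$ identifies the weights, and then the laws. ∎

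For a specification and a configuration with all $\rho_l>0$, put $G(Q)=\mathbb E_Q\partial_\theta h$ and $S(Q)=\mathbb E_Qhh^\top$, both at the true $\theta$. They are continuous in $Q$. When $G$ has full column rank, (4) defines $V_{\mathfrak d}(Q)$. Differentiating $AM=0$ in a direction $\dot\theta$ gives

$$G\dot\theta=\Big(-\sum_l\rho_l\int z\otimes A\dot M_l\,d\nu_l,\ \ (2m_l^\top\dot m_l)_l\Big), \tag{8}$$

where $\dot M_l(\omega)=e^{\mathrm i\omega x^\top\beta_l}\{\mathrm i\omega x^\top\dot\beta_l\,m_l(\omega)+\dot m_l(\omega)\}$.

**Lemma A3.** *For $Q\in\mathcal Q$ there is a finite set $Z\subset\mathbb R$ with the following property. If $\Omega$ avoids $Z$ and contains $2L^2$ frequencies at which no $\varphi_l$ vanishes, then $D>0$ almost everywhere and $G(Q)$ has full column rank for all large $R$.*

Such sets $\Omega$ exist, since characteristic functions do not vanish near zero.

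**Proof.** The determinant of the Gram matrix

$$\Big(\int\pi_k\pi_l\,e^{\mathrm i\omega x^\top(\beta_l-\beta_k)}d\mu\Big)_{k,l}$$

is entire in $\omega$. By the Riemann–Lebesgue lemma, it tends to $\prod_l\int\pi_l^2d\mu>0$ as $\omega\to\pm\infty$. Let $Z$ be its finite set of real zeros.

Lemma A1 with $r=1$ shows that $D>0$ almost everywhere. The kernels of $G$ decrease with $R$ in a fixed finite-dimensional space. It therefore suffices to show that a vector $\dot\theta$ in all of them is zero.

By (8) and density of polynomials, $A\sum_l\rho_l\pi_l\dot M_l=0$ for $\mu$-almost every $x$. Thus there are real $c_l(x)$ with

$$\sum_l\rho_l\pi_l(x)\dot M_l=\sum_lc_l(x)M_l. \tag{9}$$

Apply Lemma A1 with $r=2$, which excludes at most $2L(L-1)$ frequencies. At two distinct remaining frequencies where no $\varphi_l$ vanishes,

$$c_l(x)=\rho_l\pi_l(x)\{\mathrm i\omega x^\top\dot\beta_l+\dot m_l(\omega)/m_l(\omega)\}.$$

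Subtraction shows that $x^\top\dot\beta_l$ is constant on a set of positive Lebesgue measure. So $\dot\beta_l=0$, and $c_l=\gamma_l\rho_l\pi_l$ for a real constant $\gamma_l$.

Equation (9) now states, for every $\omega\in\Omega$, that

$$\sum_l\rho_l\pi_l(x)e^{\mathrm i\omega x^\top\beta_l}\{\dot m_l(\omega)-\gamma_lm_l(\omega)\}=0 .$$

Since $\omega\notin Z$, we get $\dot m_l=\gamma_lm_l$. The last coordinates of (8) give $\gamma_l=0$. ∎

For a bounded matrix function $\Psi(x,w)$ with $Lp$ rows and $\Psi M=0$, put

$$\psi=\Psi\zeta(y),\qquad\psi_l(x,w,u)=\psi(x,w,x^\top\beta_l+u),\qquad\Gamma(\Psi)\dot\theta=\sum_l\rho_l\int\Psi\dot M_l\,d\nu_l .$$

Under (A3), the condition $\Psi M=0$ means that $\psi_l(x,w,\cdot)$ is orthogonal in $L^2(F_l)$ to every $r_{lk}(x)$. Let $e_l$ be the $l$th unit vector of $\mathbb R^L$.

**Lemma A4.** *Let $Q$ be any configuration with all $\rho_l>0$ and finite Fisher informations. The identity $\Gamma(\Psi)=(I,0)$ is equivalent to*

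$$\int\psi_l(x,w,u)\,d\nu_l=0\ \ \text{for all }l,u,\qquad\sum_l\iint\psi_l\,(e_l\otimes xs_l)^\top dF_l\,d\nu_l=I. \tag{10}$$

*If $G(Q)$ has full column rank, then $V_{\mathfrak d}(Q)=\mathbb E_Q\psi\psi^\top$ for some $\psi$ of this form satisfying (10).*

**Proof.** The vectors $\zeta(u)$ span $\mathbb R^{2|\Omega|}$. The directions $\dot m_l=\zeta(u)$ give the first condition. The directions $\dot\beta_l$ give the second, because $\int e^{\mathrm i\omega u}s_l\,dF_l=\mathrm i\omega\varphi_l(\omega)$.

For the last claim, let $\psi$ be the slope part of $-Bh$. By (8) and $BG=I$, we have $\Gamma(\Psi)\dot\theta=\dot\beta$ whenever every $\dot m_l$ is orthogonal to $m_l$. Directions along $m_l$ contribute zero because $\Psi M=0$. ∎

**Lemma A5.** *At a base point, there is an open set $O\subset\mathbb R^p$ of full measure on which, for every $l$, the $r_{lk}(x)$ are linearly independent and $\Pi_{l,x}$ is norm continuous. There is a mean-zero $a_l^*\in L^2(F_l)^p$ such that*

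$$\ell_l^*(x)=\Pi^\perp_{l,x}(xs_l-a_l^*)$$

*satisfies $\int\ell^*_l\,d\nu_l=0$ and $\mathcal J_l=\iint\ell_l^*\ell_l^{*\top}dF_l\,d\nu_l$. For each $v\ne0$, the function $v^\top\ell_l^*(x)$ is nonzero for almost every $x$. In particular, $\mathcal J_l\succ0$.*

**Proof.** Independence almost everywhere follows from Lemma A1 after taking Fourier transforms. Assumption (A3) gives openness and continuity.

Fix $v\in\mathbb R^p$ and $a\in L^2(F_l)$. If $\Pi^\perp_{l,x}(v^\top xs_l-a)=0$, then for some constants $c_k$ and all $\omega$,

$$e^{\mathrm i\omega x^\top\beta_l}\Big\{\mathrm i\omega v^\top x\,\varphi_l(\omega)-\int e^{\mathrm i\omega u}a\,dF_l\Big\}=\sum_kc_ke^{\mathrm i\omega x^\top\beta_k}\varphi_k(\omega).$$

Lemma A1 therefore gives, for almost every $x$,

$$\Pi^\perp_{l,x}(v^\top xs_l-a)=0\ \Longrightarrow\ v^\top xs_l-a\text{ is constant}. \tag{11}$$

Let $\mathsf E$ project onto the constants, and put $H=\int\Pi_{l,x}^\perp d\nu_l+\mathsf E$. The positive operator $\int\Pi_{l,x}d\nu_l$ has finite trace. Thus $H$ is a positive multiple of the identity plus a compact operator. It is injective by (11) with $v=0$, and hence has a bounded inverse.

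Define $a_l^*=H^{-1}\int\Pi^\perp_{l,x}(xs_l)\,d\nu_l$, coordinatewise. Taking the inner product with $r_{ll}=1$ shows that $\mathsf Ea_l^*=0$. Hence $\int\ell_l^*d\nu_l=0$, which is the normal equation for (5).

Finally, $s_l$ is not constant. So $v^\top xs_l-v^\top a_l^*$ is constant for at most one value of $v^\top x$, and (11) gives the last assertions. ∎

### Appendix A.2. Proof of Theorem 1

First fix $K$ and take any sequence of models in $\mathcal P_n$. Let $Q_n$ have the true slopes and laws, with measures $n^{-1}\sum_{j:g_j=l}\delta_{(x_j,w_j)}$. Whatever the guesses $w_j$, every subsequence of such configurations has a further subsequence converging to a point of $\mathcal Q$.

*The preliminary estimate.* The function $\Phi_{Q_n}$ does not depend on the guesses, and independence gives $\mathbb E\|\hat\Phi-\Phi_{Q_n}\|_*^2\le(n\tau)^{-1}$. With probability tending to one, $Q_n$ therefore satisfies the constraint in Step 1, and $\hat L\le L$. Lemma A2 gives $\mathbb P(\hat L=L)\to1$ and consistency of $(\tilde\beta,\tilde F)$. We relabel the preliminary estimate and the guesses to match the truth. This only permutes coordinates in the later steps.

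*The selected specification.* There are finitely many specifications. For each, $h$ and its first two derivatives in $\theta$ are uniformly bounded on bounded parameter sets. Condition on $\mathcal I_1$ and its data, and apply Chebyshev's inequality. Wherever the $\tilde\rho_l$ are bounded away from zero,

$$\tilde\theta-\theta=o_p(1),\qquad\tilde G-G(Q_n)=o_p(1),\qquad\tilde S-S(Q_n)=o_p(1). \tag{12}$$

By Lemma A3, each point of $\mathcal Q$ has a neighborhood on which, for some specification, the $\rho_l$ and the least singular value of $G$ are bounded below and $\operatorname{tr}V_{\mathfrak d}$ is bounded above. Finitely many such neighborhoods cover $\mathcal Q$, and their union eventually contains $Q_n$. Hence there are $K_0$ and $C_0$ such that, for every $K\ge K_0$, an admissible specification exists and $\operatorname{tr}\hat V\le C_0$ with probability tending to one.

Let $Q_n^\circ$ be obtained from $Q_n$ by moving each slope by at most $n^{-1/4}$ and each law by at most $n^{-1/4}$ in total variation. Relation (12) holds uniformly with $Q_n^\circ$ in place of $Q_n$. For the selected specification $\hat{\mathfrak d}$, admissibility gives full rank at all $Q_n^\circ$ with probability tending to one, and

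$$\sup_{Q_n^\circ}\|\hat V-V_{\hat{\mathfrak d}}(Q_n^\circ)\|=o_p(1). \tag{13}$$

*The iteration.* Since $|\mathcal I_3|/n\to1$ in probability, $\partial_\theta\bar h(\theta)=G(Q_n)+o_p(1)$. Also, $\tilde B$ is bounded and $\tilde B\tilde G=I$. With probability tending to one, the map in Step 4 is therefore $1/2$-Lipschitz on a ball of fixed radius about $\theta$.

By (3), $\bar h(\theta)=O_p(n^{-1/2})$. The iterates stay in the ball and satisfy

$$|\theta^{(k+1)}-\theta|\le\tfrac12|\theta^{(k)}-\theta|+|\tilde B\bar h(\theta)| .$$

The penultimate iterate has error $O_p(n^{-1/2})$. Expanding the last step gives

$$\sqrt n(\hat\theta-\theta)=-\tilde B\sqrt n\,\bar h(\theta)+o_p(1).$$

Conditionally on the split and the first two subsamples, the summands are independent, centered and bounded. The conditional covariance of $\sqrt n\,\bar h(\theta)$ is $\tilde S+o_p(1)$. The Lindeberg theorem proves (ii).

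*Growing $K$.* The sequence of models was arbitrary, so all these statements are uniform over $\mathcal P_n$. Let $\varepsilon_n(K)$ be the supremum over $\mathcal P_n$ of the sum of the failure probabilities above and the expected errors, truncated at one, in (ii) and (13). Then $\varepsilon_n(K)\to0$ for each $K\ge K_0$. Choose $\bar K_n\to\infty$ with $\max_{K_0\le K\le\bar K_n}\varepsilon_n(K)\to0$. Parts (i) and (ii), and relation (13), hold throughout this range.

For (iii), take $Q_n^\circ$ with laws in $\mathcal F$. The second identity in (10) and the Cauchy–Schwarz inequality bound $V_{\hat{\mathfrak d}}(Q_n^\circ)$ below by a fixed positive multiple of $I$. Now use (13) and (ii). ∎

### Appendix A.3. Proofs of Theorem 2 and Corollary 1

Choose $\xi_l\in\mathbb R^p$, bounded mean-zero $a_l\in L^2(F_l)^p$, and continuous $c_{lk}:\mathcal X\to\mathbb R^p$. Put

$$\ell_l(x)=(x-\xi_l)s_l-a_l-\sum_{k\ne l}c_{lk}(x)\{r_{lk}(x)-1\}. \tag{14}$$

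Such functions, with $\xi_l=0$, approximate $\ell_l^*$ in $L^2(\nu_l\otimes F_l)$. To see this, truncate and recenter $a_l^*$. The projection $\Pi_{l,x}(xs_l-a_l^*)$ has bounded norm and is a combination of the $r_{lk}(x)-1$ with coefficients continuous on $O$. Multiply these coefficients by continuous cutoffs with compact support in $O$.

For $v=(v_1,\dots,v_L)\in\mathbb R^{Lp}$ and $b\ge|v|\max_{l,k,x}|c_{lk}(x)|$, define a law $\mathbb P_{n,v,b}$ as follows.

- The slopes are $\beta_l+v_l/\sqrt n$.
- The error in block $l$ is $U-\xi_l^\top v_l/\sqrt n$, where $U$ has density $(1-v_l^\top a_l/\sqrt n)f_l$.
- Independently, each cell $j$ with label $l$ moves to label $k\ne l$ with probability $\{b-v_l^\top c_{lk}(x_j)\}/\sqrt n$.

The term $b$ keeps these probabilities nonnegative. For large $C$, this law is a mixture of models that gives weight $1-o(1)$ to $\mathcal U_n(C)$.

For a cell with base label $l$, write the density of $y-x^\top\beta_l$ as $p_n=q_n+\tilde q_n/\sqrt n$, where $q_n$ is the contribution from keeping the label. Finite Fisher information and continuity of translation in $L^2$ give, in $L^2(\mathbb R)$,

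$$\sqrt n(\sqrt{q_n}-\sqrt{f_l})\to\tfrac12\Big\{v_l^\top\big((x-\xi_l)s_l-a_l\big)-\sum_{k\ne l}(b-v_l^\top c_{lk})\Big\}\sqrt{f_l}.$$

Moreover,

$$0\le\sqrt n(\sqrt{p_n}-\sqrt{q_n})=\frac{2\sqrt{q_n}}{\sqrt{p_n}+\sqrt{q_n}}\cdot\frac{\tilde q_n}{2\sqrt{q_n}} .$$

The first factor is at most one and tends to one pointwise. By (A3), the second converges in $L^2$ to $\frac12\sum_{k\ne l}(b-v_l^\top c_{lk})r_{lk}\sqrt{f_l}$. Both arguments hold along sequences $x_n\to x$, so the convergence is uniform on $\mathcal X$.

We use Le Cam's expansion for independent arrays [15]. Suppose that

$$\sum_j\big\|\sqrt{p_{nj}}-\sqrt{f_{nj}}-\tfrac12n^{-1/2}S_{nj}\sqrt{f_{nj}}\big\|_2^2\to0,$$

where the $S_{nj}$ are centered and uniformly square integrable under $f_{nj}$, with average variance tending to $\varsigma^2$. Then the log likelihood ratio is $n^{-1/2}\sum_jS_{nj}-\varsigma^2/2+o_p(1)$.

Our scores range over compact subsets of the spaces $L^2(F_l)$, so this applies. With $u_j=y_j-x_j^\top\beta_{g_j}$, put

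$$\Delta_n=\frac1{\sqrt n}\sum_je_{g_j}\otimes\ell_{g_j}(x_j)(u_j),\qquad Z_n=\frac1{\sqrt n}\sum_j\sum_{k\ne g_j}\{r_{g_jk}(x_j)(u_j)-1\}.$$

Under the base law $\mathbb P_n$, these converge jointly to a centered normal vector $(\Delta,Z_\infty)$, and

$$\log\frac{d\mathbb P_{n,v,b}}{d\mathbb P_n}=v^\top\Delta_n+bZ_n-\tfrac12\operatorname{Var}(v^\top\Delta+bZ_\infty)+o_p(1). \tag{15}$$

Let $\mathcal J_\ell=\operatorname{Var}\Delta$, which is positive definite by (5). For fixed $b$, the experiments indexed by $v$ converge to the normal shift experiment $N(v,\mathcal J_\ell^{-1})$ on the permitted ball.

By the Hájek–Le Cam theorem [16], the lower limit of the minimax risks is at least the minimax risk on any finite subset of the limit experiment. For a normal shift, the supremum of these risks over all finite subsets of $\mathbb R^{Lp}$ is $\mathbb E\mathcal L(N(0,\mathcal J_\ell^{-1}))$. Every finite subset is permitted once $b$ is large. Since $\mathcal L$ is bounded, each mixture risk is at most the supremum over $\mathcal U_n(C)$ plus $o(1)$. Letting $\ell\to\ell^*$ proves Theorem 2.

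For Corollary 1, take $a=v^\top\bar x_ls_l$ in (5) and project only on $r_{lk}(x)-1$, with $k$ attaining $\delta_l(x)$. By scaling, assume $\sigma=1$. The triple $\big(I_f,\ |\langle s_l,r_{lk}\rangle|,\ \|r_{lk}-1\|^2\big)$ equals

$$(1,\ \delta,\ e^{\delta^2}-1)\ \ \text{(normal)},\qquad\Big(\tfrac12,\ \frac{2\delta}{4+\delta^2},\ \frac{\delta^2}2\Big)\ \ \text{(Cauchy)}.$$

Since $\delta_l(x)>0$ almost everywhere, the formulas follow. For the final claim, use (14) with $a_l=0$ and $\xi_l=\bar x_l$, and let the $c_{lk}$ approximate the coefficients of this projection. The alternatives then change the error laws only by translation. ∎

### Appendix A.4. Proof of Theorem 3(i)

Fix the base point and any sequence $(g',\beta',F')$ in $\mathcal U_n(C)$. It eventually lies in $\mathcal P_n$. By Theorem 1, it suffices to show that $\hat V\to V^*$ in probability.

*The guesses are mostly correct.* The summands in Step 2 lie in $[0,4]$. Replacing the preliminary estimates by the true parameters changes them uniformly by $o_p(1)$. After this replacement, divide the criterion by $n\tau$. For each fixed labeling, Bernstein's inequality bounds the probability of a deviation $\varepsilon\in(0,1)$ from the mean by $2e^{-c_0\varepsilon^2n\tau}$, with an absolute constant $c_0>0$. As $\log|\mathcal C_n|=o(n\tau)$, the deviations are $o_p(1)$ uniformly on $\mathcal C_n$.

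Compare $w$ with a member of $\mathcal C_n$ at distance $o(n)$ from $g'$. This gives

$$\frac1n\sum_jd_{w_jg_j'}(x_j)=o_p(1),\qquad d_{kl}(x)=\big\|e^{\mathrm i\omega x^\top\beta_k}\varphi_k-e^{\mathrm i\omega x^\top\beta_l}\varphi_l\big\|_*^2 .$$

At most one translate of $F_k$ equals $F_l$. So, for $k\ne l$, the continuous function $d_{kl}$ vanishes on at most a hyperplane. By (A1),

$$\lim_{\eta\downarrow0}\limsup_n\mu_n\Big\{\min_{k\ne l}d_{kl}\le\eta\Big\}=0 .$$

Hence $d_H(w,g')=o_p(n)$. Therefore $Q_n$ converges in probability to the configuration $Q\in\mathcal Q$ in which $\nu_l$ has the base marginal and is concentrated on $w=l$.

*Fourier approximation of the efficient score.* Let $\Omega$ increase to the set of positive rationals outside the set $Z$ of Lemma A3. Let $\mathsf P_\Omega$ project $L^2(F_l)$ onto the span of the real coordinates of $\zeta$. By continuity and uniqueness of Fourier transforms, $\mathsf P_\Omega\to I$ strongly.

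Let $\Pi_{x,\Omega}$ project onto the span of the $\mathsf P_\Omega r_{lk}(x)$, and let $\mathsf E_\Omega$ project onto the span of $\mathsf P_\Omega1$. For $x\in O$, we have $\Pi_{x,\Omega}\to\Pi_{l,x}$ in norm. Dominated convergence gives

$$H_\Omega:=\int\Pi^\perp_{x,\Omega}\,d\nu_l+\mathsf E_\Omega\to H$$

in norm. Thus $H_\Omega$ is eventually invertible. It also preserves the range of $\mathsf P_\Omega$. Define

$$a_\Omega=H_\Omega^{-1}\int\Pi_{x,\Omega}^\perp(x\mathsf P_\Omega s_l)\,d\nu_l,\qquad\ell_{l,\Omega}(x)=\Pi^\perp_{x,\Omega}(x\mathsf P_\Omega s_l-a_\Omega).$$

The coordinates of $\ell_{l,\Omega}(x)$ lie in the range of $\mathsf P_\Omega$, so they are orthogonal to every $r_{lk}(x)$. Taking the inner product with $\mathsf P_\Omega1$ gives $\mathsf E_\Omega a_\Omega=0$, and hence $\int\ell_{l,\Omega}d\nu_l=0$. Also $\ell_{l,\Omega}\to\ell_l^*$ in $L^2(\nu_l\otimes F_l)$. Consequently,

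$$\mathcal J_{l,\Omega}:=\iint\ell_{l,\Omega}\ell_{l,\Omega}^\top\,dF_l\,d\nu_l=\iint\ell_{l,\Omega}(xs_l)^\top dF_l\,d\nu_l\to\mathcal J_l .$$

The function

$$\psi(x,w,y)=\sum_l1\{w=l\}\,e_l\otimes\mathcal J_{l,\Omega}^{-1}\ell_{l,\Omega}(x)(y-x^\top\beta_l)$$

has the form $\Psi\zeta(y)$ with $\Psi$ bounded and $\Psi M=0$. It satisfies (10), so $\Gamma(\Psi)=(I,0)$. Its covariance under $Q$ is $\operatorname{diag}(\mathcal J_{l,\Omega}^{-1})$.

*Approximation by the instruments.* Fix a large $\Omega$. Since $D$ is bounded and positive almost everywhere, there are matrices $U_k(x,w)$, polynomial in $x$, with $U_kD\to\Psi$ in $L^2(\sum_l\nu_l)$. As $\Psi A/D=\Psi$, also $\Psi_k:=U_kA\to\Psi$.

For large $R$, choose $B_k$ with $B_kh=-U_kA\zeta$. By (8), $B_kG=\Gamma(\Psi_k)\to(I,0)$. Let $B^0$ be a left inverse of $G$ at one fixed degree supplied by Lemma A3, padded with zeros at larger degrees. Put

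$$B_k'=B_k+\{(I,0)-\Gamma(\Psi_k)\}B^0 .$$

Then $B_k'G=(I,0)$ and $B_k'SB_k'^\top\to\operatorname{diag}(\mathcal J_{l,\Omega}^{-1})$. The Gauss–Markov inequality gives

$$V_{\mathfrak d}(Q)\preceq B_k'(S+I/R)B_k'^\top .$$

Let $R\to\infty$, then $k\to\infty$, and then enlarge $\Omega$. For every $\varepsilon>0$, we obtain a fixed full-rank specification with $\operatorname{tr}V_{\mathfrak d}(Q)\le\operatorname{tr}V^*+\varepsilon$. By (12) and $K\to\infty$, it is admissible with probability tending to one. Step 3 therefore ensures

$$\operatorname{tr}\hat V\le\operatorname{tr}V^*+o_p(1). \tag{16}$$

*The reverse inequality.* In (13), let $Q_n^\circ$ have the base slopes and laws. Denote the $x$-marginals of its measures by $\nu_{l,n}$. By the first identity in (10) and $\Psi M=0$, we may replace $xs_l$ by $\ell_l^*(x)$ in the second identity. The matrix Cauchy–Schwarz inequality gives

$$V_{\hat{\mathfrak d}}(Q_n^\circ)\succeq\operatorname{diag}\Big(\iint\ell_l^*\ell_l^{*\top}dF_l\,d\nu_{l,n}\Big)^{-1}.$$

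The inner integral is bounded on $\mathcal X$ and continuous on $O$, so the right side tends to $V^*$. Hence $\hat V\succeq V^*-o_p(1)I$. Together with (16), this proves $\hat V\to V^*$. ∎

### Appendix A.5. Proof of Theorem 3(ii)

Define

$$\Delta_n^*(g)=n^{-1/2}\sum_je_{g_j}\otimes\ell^*_{g_j}(x_j)(y_j-x_j^\top\beta_{g_j}).$$

*An efficient estimator must reproduce this sum.* Suppose $\check\beta$ is efficient at a base point, and put $X_n=\sqrt n(\check\beta-\beta)$. Its slopes may be ordered by closeness to $\beta$, since this agrees with the ordering for any local alternative with probability tending to one.

For $\ell$ as in (14), take a subsequential limit $(X,\Delta,Z_\infty)$ of $(X_n,\Delta_n,Z_n)$. For a permitted pair $(v,b)$, put $Y=v^\top\Delta+bZ_\infty$. Efficiency gives $X_n\Rightarrow N(\varepsilon v,V^*)$ under $\mathbb P_{n,\varepsilon v,\varepsilon b}$ for each $\varepsilon>0$. By (15) and Le Cam's third lemma [16],

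$$\mathbb E\big[X\exp\{\varepsilon Y-\varepsilon^2\operatorname{Var}(Y)/2\}\big]=\varepsilon v .$$

Both $X$ and $Y$ are marginally normal, so we may differentiate at zero to obtain $\mathbb EXY=v$. Taking $v=0$ gives $\mathbb EXZ_\infty=0$, and then $\mathbb EX\Delta^\top=I$. Therefore

$$\mathbb E|X-V^*\Delta|^2=\operatorname{tr}(V^*\mathcal J_\ell V^*)-\operatorname{tr}V^* .$$

This tends to zero as $\ell\to\ell^*$, and so does $\lim_n\mathbb E|\Delta_n-\Delta_n^*(g)|^2$. Hence

$$X_n=V^*\Delta_n^*(g)+o_p(1). \tag{17}$$

*Two distant labelings for the same data.* Suppose an estimator is efficient at all the base points in (ii). The tuples of block design measures lie in a compact metric space, which can be covered by $n$ balls with radii tending to zero. Choose a most populated ball and pass to a subsequence. We obtain $\mathcal C_n'\subset\mathcal C_n$ of size at least $e^{cn}/n$ on which these tuples converge uniformly to a single limit.

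The same $V^*$ and $\ell^*$ now apply to every sequence in $\mathcal C_n'$. Thus (17) holds uniformly on $\mathcal C_n'$.

Let $q_x$ be the density proportional to $\min_lf_l(\cdot-x^\top\beta_l)$. Draw $g$ uniformly from $\mathcal C_n'$. Independently, put each cell in a set $\mathcal E$ with probability $\lambda$. Draw the responses independently, from $q_{x_j}$ for $j\in\mathcal E$ and from

$$\{f_{g_j}(\cdot-x_j^\top\beta_{g_j})-\lambda q_{x_j}\}/(1-\lambda)$$

otherwise. Given $g$, the data follow (1).

Next draw $g'$ uniformly among the members of $\mathcal C_n'$ that agree with $g$ outside $\mathcal E$. Given $\mathcal E$ and the labels outside it, $g$ and $g'$ are independent, identically distributed and independent of the data. So $(g',y)$ has the same law as $(g,y)$. Applying (17) to both gives

$$\Delta_n^*(g)-\Delta_n^*(g')=o_p(1). \tag{18}$$

Put $3\varepsilon=c-(1-\lambda)\log L$, which is positive by (6). Agreement outside $\mathcal E$ divides $\mathcal C_n'$ into at most $L^{n-|\mathcal E|}$ classes. Given $\mathcal E$, the probability that the class of $g$ has at most $e^{2\varepsilon n}$ members is at most

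$$L^{n-|\mathcal E|}e^{2\varepsilon n}/|\mathcal C_n'|=o_p(1).$$

For small $\eta>0$, a Hamming ball of radius $\eta n$ has at most $e^{\varepsilon n}$ members. Hence $d_H(g,g')\ge\eta n$ with probability tending to one.

*The two sums cannot agree.* By Lemma A5, there is a compact $\mathcal X_0\subset O\cap\mathcal X$, whose relative interior has $\mu$-measure above $1-\eta/(2L)$, on which the first coordinate $\ell^*_{l,1}(x)$ is a nonzero function for every $l$. It has mean zero, so it is not constant.

The density $q_x$ is positive, continuous in $x$ in $L^1$, and at most $f_l(\cdot-x^\top\beta_l)/\lambda$. Under $q_x$, the law of $\ell^*_{l,1}(x)(y-x^\top\beta_l)$ is therefore nondegenerate and weakly continuous in $x\in\mathcal X_0$. By compactness, there is $r>0$ such that all these laws give mass at most $1-r$ to every interval of length $r$.

Condition on $(g,g',\mathcal E)$ with $d_H(g,g')\ge\eta n$. For large $n$ and some $l$, at least $\eta n/(2L)$ cells satisfy $g_j=l\ne g_j'$ and $x_j\in\mathcal X_0$. All cells where $g$ and $g'$ differ lie in $\mathcal E$. Thus the first coordinate of block $l$ of $\sqrt n\{\Delta_n^*(g)-\Delta_n^*(g')\}$ is a sum of independent terms, at least $\eta n/(2L)$ of which have one of the laws just described.

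The Kolmogorov–Rogozin inequality [17] states that an independent sum containing $m$ such terms gives an interval of length $d\ge r$ probability at most $C_1d/(r\sqrt{rm})$, with an absolute constant $C_1$. Hence, for every $\delta>0$ and large $n$,

$$\mathbb P\big(|\Delta_n^*(g)-\Delta_n^*(g')|\le\delta\ \big|\ g,g',\mathcal E\big)\le2C_1\delta\,r^{-3/2}\sqrt{2L/\eta}.$$

For small $\delta$ the right side is below $1/2$, which contradicts (18). ∎
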